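\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{A tight trade-off between nonlinear steps and regret for bandits with heavy and super heavy symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With symmetric noise, a $K$-armed bandit admits regret of order $\sqrt{KT}$ in $T$ rounds even if the rewards have no expectation. The algorithms that achieve this clip or compare their data every few rounds. We prove that this cost is unavoidable. Let a policy see its rewards through $M$ exact, adaptively chosen linear combinations; this covers every program with $M/2$ nonlinear steps. For symmetric noise with a bounded moment of order $\alpha$, and for $K\log^2(eT/K)\lesssim M\le T$, the minimax regret is of order $\sqrt{KT}\,(T/M)^{1/\alpha-1/2}$ if $1<\alpha\le2$, of order $T\sqrt{K/M}/\log(eT/M)$ if $\alpha=1$, and of order $T\sqrt{K/M}$ if $\alpha<1$. No logarithmic factors are lost. The lower bounds come from a general information inequality: for every Gaussian scale mixture with integrable inverse variance, plain block means are optimal among all adaptive linear measurements, up to a constant factor. In particular, $M$ such measurements of arbitrarily many Cauchy samples carry only $O(M)$ samples' worth of information about their center.
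\end{abstract}

\section{Introduction}

We study the stochastic multi-armed bandit problem (MAB) with symmetric heavy-tailed noise. There are $K\ge2$ arms with unknown centers $\mu_1,\dots,\mu_K$. In round $t=1,\dots,T$ a policy pulls an arm $A_t$ and earns $X_t=\mu_{A_t}+\xi_t$, where $\xi_t$ is a fresh sample from the noise law of that arm. Write $\Delta_i=\max_k\mu_k-\mu_i$, and let $n_i(T)$ be the number of pulls of arm $i$. The regret is
\[
R_T=\sum_{i=1}^K\Delta_i\,\EE[n_i(T)].
\]

If the noise only has a bounded moment of order $\alpha\in(1,2]$, the minimax regret is of order $K^{1-1/\alpha}T^{1/\alpha}$~\cite{bubeck,wei}. Dorn, Katrutsa, Latypov and Pudovikov~\cite{dorn} add the assumption of symmetry and give the bound $O(\sqrt{KT}\log^{3/2}T)$ for every $\alpha>0$. An iteration of their algorithm \algname{Clipped-SGD-UCB} has three parts:
\begin{itemize}
\item pull the arm with the largest index $(2m+1)n$ times, and average the rewards in blocks of length $n$;
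\item add Gaussian noise to the block means and take their median, which is called the smoothed median of means (SMoM);
\item make a clipped gradient step and update the index.
\end{itemize}

The goal of~\cite{dorn} is speed, and its authors propose to judge an algorithm by how it trades iteration complexity against oracle complexity. The first part above is linear in the rewards and can be left to a running total. The other two are nonlinear. Longer blocks mean fewer nonlinear steps, and the variant with the longest blocks is the fastest in the experiments of~\cite{dorn}.

We ask how far this saving can go. A policy need not use disjoint blocks. It could use overlapping blocks, signed weights or sums over several arms. It could also locate the largest outliers by adaptive search and then cancel them. We show that all such devices together gain at most a constant factor.

\subsection{Related works}

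Zhong et al.~\cite{zhong} treat symmetric noise without an expectation by averaging medians. SMoM is due to Puchkin et al.~\cite{puchkin}. Kornilov et al.~\cite{kornilov} give $\widetilde O(\sqrt{KT})$ regret with median clipping, and Tam\'as et al.~\cite{tamas} give a parameter-free index for symmetric rewards. These are upper bounds. We know of no earlier lower bound on the amount of nonlinear processing needed to exploit symmetry.

The closest bandit results restrict the feedback in other ways. If only $M$ individual rewards can be observed, the minimax regret is of order $T\sqrt{K/M}$; see Audibert and Bubeck~\cite{audibert}, and Efroni et al.~\cite{efroni} for stochastic problems with a budget. Linear combinations are far stronger: for Gaussian noise, $\widetilde O(K)$ of them give regret $O(\sqrt{KT})$. Batched bandits~\cite{perchet,gao} limit how often the policy is updated, but reveal every reward at the end of a batch.

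In estimation, Kipnis and Duchi~\cite{kipnis} bound the information in adaptive one-bit measurements of single samples. Arias-Castro et al.~\cite{arias} limit the power of adaptive linear measurements when each one receives fresh Gaussian noise. Our measurements are exact and reuse the same noise, so the noise itself can be learned. Eskenazis and Gavalakis~\cite{eskenazis} bound the Fisher information of a Gaussian mixture by conditioning on its covariance, and apply this to a fixed weighted sum with finite variance. Our proof starts with the same conditioning. It then adapts an idea of Cohen et al.~\cite{cohen}, who control the leverage scores of a fixed matrix by changing one sampled row at a time. The new difficulty is that our matrix depends on the data.

\subsection{Contributions}

We use the noise model of~\cite{dorn}, with centers normalized to the scale of the noise.

\begin{assumption}\label{as:moment}
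The noise of every arm is symmetric and satisfies $\EE|\xi|^\alpha\le\sigma^\alpha$, where $\alpha\in(0,2]$ and $\sigma>0$ are known. The noise laws are unknown and may differ between arms. The centers lie in $[-\sigma,\sigma]$.
\end{assumption}

In Subsection~\ref{sec:model} we define $M$-query policies, which see $M$ linear combinations of their rewards. Our main result, Theorem~\ref{thm:minimax}, says that for $K\ln^2(eT/K)\lesssim M\le T$ their minimax regret is
\begin{equation}\label{eq:main}
\Theta_\alpha(1)\cdot\sigma\cdot
\begin{cases}
T\sqrt{K/M}, & 0<\alpha<1,\\[2pt]
T\sqrt{K/M}\,/\ln(eT/M), & \alpha=1,\\[2pt]
\sqrt{KT}\,(T/M)^{1/\alpha-1/2}, & 1<\alpha\le2.
\end{cases}
\end{equation}
The lower bound holds for all $K\le M\le T$. So for every $\alpha<2$, regret $O(\sqrt{KT})$ requires $\Omega(T)$ nonlinear steps, and the regret bound of~\cite{dorn} requires $T/\mathrm{polylog}(T)$ of them. At $M=K$ the last line of~\eqref{eq:main} is $K^{1-1/\alpha}T^{1/\alpha}$, the rate without symmetry.

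In Subsection~\ref{sec:info} we state the information inequality behind these bounds. In Subsection~\ref{sec:lower} we apply it to regret and to the auxiliary optimization problem from which~\cite{dorn} builds its indices. In Subsection~\ref{sec:alg} we give a matching UCB-type algorithm, and in Subsection~\ref{sec:minimax} we combine the two sides. The bounds also match for individual noise laws, including the Cauchy, Student and symmetric stable laws. Section~\ref{sec:examples} works out examples.

\section{Bandits with few nonlinear steps}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Policies with linear queries}\label{sec:model}

\begin{definition}
A \emph{query} is a vector $q\in\R^T$ supported on the rounds already played. Its \emph{answer} is $\sum_tq_tX_t$. A policy may make finitely many queries after each round. All its decisions, including when and what to query, are measurable functions of a random seed and the earlier answers. We write $J$ for the total number of queries. An \emph{$M$-query policy} always has $J\le M$.
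\end{definition}

Every ordinary bandit policy is a $T$-query policy. \algname{Clipped-SGD-UCB} with block length $n$ makes at most $T/n$ queries, whatever its other parameters are.

\begin{remark}[Nonlinear steps]\label{rem:steps}
Consider a program with real registers. A \emph{nonlinear step} evaluates an arbitrary function of two registers, such as a comparison, a clip or a product. Call a value \emph{known} if it is a function of the seed and the results of earlier nonlinear steps. At no charge, the program may load rewards or known values, and form linear combinations of registers with known coefficients. It branches and chooses arms according to known values. By induction, every register is an affine function of the rewards with known coefficients. Hence two queries simulate one nonlinear step, and a program with $M$ nonlinear steps is a $2M$-query policy.
\end{remark}

\subsection{Information in adaptive queries}\label{sec:info}

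\begin{assumption}\label{as:mixture}
All arms have the same known noise law $\xi=\sqrt V\,Z$, where $Z\sim\mathcal N(0,1)$, the variable $V>0$ is independent of $Z$, and $\EE[1/V]<\infty$.
\end{assumption}

Such a law has a bounded, symmetric, unimodal density, and its tails may be arbitrarily heavy. Let $\bar\xi_b$ be the mean of $b$ independent copies of $\xi$, and let $m_b>0$ be the median of $|\bar\xi_b|$. Define
\[
s(B)=\min_{1\le b\le B}m_b,\qquad \kappa=1+m_1^2\,\EE[1/V].
\]
Thus $s(B)$ is the typical error of the best single block mean of length at most $B$. The constant $\kappa$ does not depend on the scale of the noise. Let $P_\mu$ be the joint law of the seed and the answers when the vector of centers is $\mu$, and let $e_i$ denote the $i$th unit vector.

\begin{theorem}[Information inequality]\label{thm:info}
Let Assumption~\ref{as:mixture} hold, with $K=1$ allowed. For every policy, every $\mu\in\R^K$, every integer $B\ge1$ and all nonzero $d_1,\dots,d_K$,
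\begin{equation}\label{eq:info}
\sum_{i=1}^K\frac{\KL(P_\mu\,\|\,P_{\mu+d_ie_i})}{d_i^2}\le\frac{16\,T/B+384\,\kappa\,\EE_\mu[J]}{s(B)^2}.
\end{equation}
For an $M$-query policy and $B=\lceil T/M\rceil$, the right side is at most $400\kappa M/s(B)^2$.
\end{theorem}

Appendix~\ref{app:info} contains the proof. Given the variances, the answers define a Gaussian regression whose leverage scores sum to $J$. Raising the variance of one sample can lower the likelihood of the answers only through a determinant, whichever way the queries were chosen. Hence a policy cannot rule out that a sample is an outlier without spending leverage on that sample.

\subsection{Lower bounds}\label{sec:lower}

From now on $B=\lceil T/M\rceil$, unless stated otherwise.

\begin{theorem}[Regret lower bound]\label{thm:lower}
Let Assumption~\ref{as:mixture} hold and $K\le M\le T$. For every $M$-query policy there is $\mu\in[0,m_1/60]^K$ such that
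\[
R_T\ge\frac{s(B)}{240\sqrt\kappa}\;T\sqrt{\frac KM}.
\]
\end{theorem}

We prove this in Appendix~\ref{app:lower}.

The template of~\cite{dorn} builds an index from a method that minimizes $f(x)=\frac12(x-\mu)^2$ with the gradient oracle $x-X_t$, together with a high-probability bound on $f$ at the output. A method that calls the oracle $T$ times but inspects only $M$ linear combinations of the results is an $M$-query policy with one arm. The next theorem finds the best bound that such a method can have.

\begin{theorem}[Optimality of SMoM]\label{thm:est}
Let Assumption~\ref{as:mixture} hold with one arm, and let $1\le M\le T$ and $0<\delta<1/4$. For every $M$-query method with output $x$ there is $\mu\in\R$ such that, with probability at least $\delta$,
\[
f(x)\ge\frac{s(B)^2\ln(1/(4\delta))}{3200\,\kappa M}.
\]
Conversely, if $M\ge12800\ln(2/\delta)$, then SMoM on at most $M$ fixed disjoint blocks achieves $f(x)\le6400\,s(B)^2\ln(2/\delta)/M$ with probability at least $1-\delta$, for every $\mu$.
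\end{theorem}

We prove this in Appendix~\ref{app:est}.

\subsection{\algname{Block-SMoM-UCB}}\label{sec:alg}

The upper bound needs only one property of the noise.

\begin{definition}\label{def:block}
The noise is \emph{$(B,\tau)$-blockable} if for each $b=1,\dots,B$ there is a random length $\ell_b\in\{1,\dots,b\}$, independent of the noise and with a known law, such that every arm satisfies
\[
\PP\bigl(|\bar\xi_{\ell_b}|\le\tau/\sqrt b\bigr)\ge1/4.
\]
\end{definition}

We use random lengths only at $\alpha=1$, where they produce the logarithm in~\eqref{eq:main}. Put
\[
N=T/K,\qquad \Lambda=\ln(eN),\qquad L=\lceil12800\Lambda\rceil,\qquad \varepsilon=\tau/\sqrt N,
\]
and let $B'$ be the power of two in $[2B,4B)$. Each arm is played in stages $j=0,1,\dots$ with parameters
\[
N_j=2^jL,\quad b_j=\min\{2^j,B'\},\quad L_j=\frac{N_j}{b_j},\quad \theta_j=\frac{2\tau}{\sqrt{b_j}},\quad r_j=\varepsilon\max\bigl\{1,(N/N_j)^{3/4}\bigr\}.
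\]
Algorithm~\ref{alg} applies SMoM~\cite{puchkin} within each stage. As in \algname{MOSS}~\cite{audibert}, the bonus $r_j$ stops decreasing after about $T/K$ pulls.

\begin{algorithm}[ht]
\caption{\algname{Block-SMoM-UCB}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Number of arms $K$, horizon $T$, budget $M$, scale $\tau$, laws of $\ell_1,\dots,\ell_B$.
\STATE Set $UCB(i)=+\infty$ for all arms.
\LOOP
\STATE Take an arm $i$ with the largest index. Let $j$ be its number of completed stages.
\FOR{$l=1,\dots,L_j$}
\STATE Pull arm $i$ exactly $b_j$ times, halting if round $T$ is reached.
\STATE Draw a fresh copy $\ell$ of $\ell_{\min\{b_j,B\}}$ and a fresh $\eta\sim\mathcal N(0,1)$.
\STATE Query the mean of the first $\ell$ of these rewards. Let $\upsilon_l$ be the answer plus $\theta_j\eta$.
\ENDFOR
\STATE Let $x_{i,j}$ be a median of $\upsilon_1,\dots,\upsilon_{L_j}$, clipped to $[-\tau,\tau]$. Set $UCB(i)=x_{i,j}+r_j$.
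\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of \algname{Block-SMoM-UCB}]\label{thm:upper}
Let $C_0=8\cdot10^4$ and $C_0K\Lambda^2\le M\le T$. Suppose that the noise is symmetric and $(B,\tau)$-blockable, and that all centers lie in $[-\tau,\tau]$. Then Algorithm~\ref{alg} is an $M$-query policy and $R_T\le C\tau\sqrt{KT}$. It can be implemented with $O(M+K\Lambda\ln K)$ nonlinear steps.
\end{theorem}

We prove this in Appendix~\ref{app:upper}.

\subsection{Minimax regret}\label{sec:minimax}

Let $R^*$ be the infimum over $M$-query policies of the worst-case regret on a given class of instances. Define
\[
s_\alpha(B)=\begin{cases}1,&0<\alpha<1,\\ 1/\ln(eB),&\alpha=1,\\ B^{1/\alpha-1},&1<\alpha\le2.\end{cases}
\]

\begin{theorem}[The trade-off]\label{thm:minimax}
The following lower bounds hold for $K\le M\le T$, and the upper bounds hold for $C_0K\ln^2(eT/K)\le M\le T$, where $T\ge K$.
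\begin{enumerate}
\item[(a)] For each noise law in Assumption~\ref{as:mixture}, with centers in $[-m_1,m_1]$,
\[
\frac{c}{\sqrt\kappa}\;s(B)\,T\sqrt{K/M}\le R^*\le C\sqrt\kappa\;s(B)\,T\sqrt{K/M}.
\]
\item[(b)] For the class in Assumption~\ref{as:moment}, there are $c_\alpha,C_\alpha>0$ depending only on $\alpha$ such that
\[
c_\alpha\,\sigma s_\alpha(B)\,T\sqrt{K/M}\le R^*\le C_\alpha\,\sigma s_\alpha(B)\,T\sqrt{K/M}.
\]
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:minimax}. Part (b) is formula~\eqref{eq:main}, since $T/M\le B\le2T/M$.

\begin{remark}
The same rates hold when $M$ counts nonlinear steps, provided that $CK\ln^2(eT)\le M\le T$. For the lower bound, use Remark~\ref{rem:steps} with $\min\{2M,T\}$ queries. For the upper bound, run Algorithm~\ref{alg} with a small constant fraction of the budget. Only constant factors change, because $s$ and $s_\alpha$ are nonincreasing.
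\end{remark}

\section{Examples}\label{sec:examples}

We consider the three kinds of tails tested in~\cite{dorn}. Both corollaries below are proved in Appendix~\ref{app:cor}.

\subsection{Super-heavy tails}

The standard Cauchy law is the main benchmark of~\cite{dorn}. It satisfies Assumption~\ref{as:mixture} with $1/V\sim\chi^2_1$. All its block means are standard Cauchy, so $s\equiv1$ and $\kappa=2$. Theorem~\ref{thm:lower} gives
\[
R_T\ge\frac{T}{340}\sqrt{\frac KM}.
\]
This is the rate for a policy that may observe only $M$ individual rewards. In particular, every version of \algname{Clipped-SGD-UCB} with block length $n\le T/K$ has worst-case regret at least $\sqrt{nKT}/340$. A remark in~\cite{dorn} says that batching affects only the additive term of the regret bound. That statement therefore cannot hold uniformly in $n$.

Logarithmic regret also has a price in queries.

\begin{corollary}\label{cor:cauchy}
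Let the noise be standard Cauchy. Suppose that a sequence of policies, one for each $T$, has $R_T=o(T^a)$ for every $\mu\in\R^K$ and every $a>0$. Then for every $\mu$,
\[
\liminf_{T\to\infty}\frac{\EE_\mu[J]}{\ln T}\ge\frac1{768}\sum_{i:\Delta_i>0}\frac1{\Delta_i^2}.
\]
\end{corollary}

\subsection{Heavy tails}

The symmetric stable law with characteristic function $e^{-|u|^\beta}$, $1<\beta<2$, is a Gaussian scale mixture with $\EE e^{-xV}=e^{-(2x)^{\beta/2}}$. Integrating over $x>0$ shows that $\EE[1/V]<\infty$. Here $m_b=m_1b^{1/\beta-1}$, so the minimax regret is of order $\sqrt{KT}(T/M)^{1/\beta-1/2}$. For example, take $\beta=3/2$ and fix $K$. A budget of $M=T^\gamma$ queries, $0<\gamma\le1$, gives minimax regret of order $T^{2/3-\gamma/6}$.

\subsection{Gaussian and other light tails}

\begin{corollary}\label{cor:variance}
Fix $K$ and a noise law in Assumption~\ref{as:mixture}, with centers in $[-m_1,m_1]$. If $\EE\xi^2<\infty$, then worst-case regret $O(\sqrt T)$ is attainable with $O(\ln^2T)$ queries. If $\EE\xi^2=\infty$, it requires $\Omega(T)$ queries.
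\end{corollary}

With unlimited queries, all these laws admit regret $O(\sqrt T)$. The distinction between finite and infinite variance reappears in the number of nonlinear steps.

\section{Conclusion and future work}

We determined how much regret a policy must pay for using fewer nonlinear steps under symmetric noise. Block means followed by a smoothed median are optimal up to constants. The lower bounds count queries and nonlinear steps, not total running time, since adding up the rewards already takes $T$ operations. We did not optimize the constants.

Two questions remain. For $K\le M\ll K\ln^2(eT/K)$ we prove only the lower bound, and limited adaptivity~\cite{perchet,gao} should matter at the low end of this range. It would also be useful to know which laws other than Gaussian scale mixtures satisfy an inequality like~\eqref{eq:info}.

\appendix

\section{Proof of Theorem~\ref{thm:info}}\label{app:info}

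Both sides of~\eqref{eq:info} are averages over the seed, so we may assume that the policy is deterministic. A query in the span of earlier queries has a known answer, and we skip it. This preserves the divergences and does not increase $J$. Hence the queries are linearly independent and $J\le T$.

Since the arms share one noise law, we may draw $\xi_t=\sqrt{v_t}Z_t$ in advance. Here the $v_t$ are independent copies of $V$, and $\mathbf Z=(Z_1,\dots,Z_T)$ is an independent standard Gaussian vector. Put $D=\mathrm{diag}(v_1,\dots,v_T)$. All expectations are taken under the centers $\mu$.

\paragraph{Step 1: the likelihood given the variances.}
Let $\mathcal Y_j\subseteq\R^j$ be the set of answer sequences along which the policy makes at least $j$ queries. For $y\in\mathcal Y_j$, let $Q\in\R^{j\times T}$ have the first $j$ queries as its rows. Let $a^i\in\{0,1\}^T$ mark the rounds before the $j$th query in which arm $i$ was pulled. These objects are functions of $y$ alone. Row $l$ of $Q$ is supported on rounds played before the $l$th query, so both this row and $(Qa^i)_l$ depend only on $y_{<l}=(y_1,\dots,y_{l-1})$. Define
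\[
\Sigma=QDQ^\top,\qquad H=Q^\top\Sigma^{-1}Q,
\]
with $H=0$ when $j=0$.

Fix $v$. The Gram--Schmidt process gives $QD^{1/2}=\Gamma O$, where $\Gamma$ is lower triangular with positive diagonal and $O$ has orthonormal rows $o_1,\dots,o_j$. Row $l$ of each factor depends only on $y_{<l}$. We have $\Sigma=\Gamma\Gamma^\top$ and
\begin{equation}\label{eq:proj}
D^{1/2}HD^{1/2}=O^\top O,
\end{equation}
which is an orthogonal projection of rank $j$. The answers are
\[
y=\sum_i\mu_iQa^i+\Gamma z,\qquad z_l=\langle o_l,\mathbf Z\rangle.
\]
By induction on $l$, given $y_{<l}$, the component of $\mathbf Z$ orthogonal to $o_1,\dots,o_{l-1}$ is standard Gaussian on that subspace. So $z_l$ is conditionally $\mathcal N(0,1)$. Multiplying the conditional densities shows that, on the event $J\ge j$, the first $j$ answers have density
\begin{equation}\label{eq:density}
p_v(y)=\frac{\exp\bigl(-\frac12\bar y^\top\Sigma^{-1}\bar y\bigr)}{(2\pi)^{j/2}\sqrt{\det\Sigma}},\qquad \bar y=y-\sum_i\mu_iQa^i,\qquad y\in\mathcal Y_j.
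\end{equation}
For $j=0$ we set $p_v=1$. The complete sequence of answers has the same density on the set of $y\in\mathcal Y_j$ after which no further query is made, for $j=0,\dots,T$.

\paragraph{Step 2: the divergence.}
For the complete sequence of answers, put
\[
h_t=H_{tt},\qquad w^i=Ha^i,\qquad F_i=(a^i)^\top Ha^i.
\]
The numbers $v_th_t$ are the leverage scores. By~\eqref{eq:proj} we have $HDH=H$, and
\begin{equation}\label{eq:ident}
v_th_t\le1,\qquad \sum_tv_th_t=J,\qquad F_i=\sum_ta^i_tw^i_t=\sum_tv_t(w^i_t)^2\le\sum_t\frac1{v_t}.
\end{equation}
In particular $\EE F_i<\infty$.

Shifting $\mu_i$ by $d_i$ replaces $z=\Gamma^{-1}\bar y$ in~\eqref{eq:density} by $z-d_i\psi$, where $\psi=\Gamma^{-1}Qa^i$ and $\|\psi\|^2=F_i$. Given $v$, the log-likelihood ratio is therefore $d_i^2F_i/2-d_i\langle\psi,z\rangle$. The variable $\psi_l\ind\{J\ge l\}$ is bounded given $v$ and is determined by $y_{<l}$. So $\langle\psi,z\rangle$ has conditional mean zero given $v$. Revealing $v$ cannot decrease the divergence, and thus
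\begin{equation}\label{eq:kl}
\KL(P_\mu\,\|\,P_{\mu+d_ie_i})\le\tfrac12d_i^2\,\EE F_i.
\end{equation}

\paragraph{Step 3: raising one variance.}
Fix a round $t$, an arm $i$, and all variances other than $v_t$. Write $w=w^i$. Let $\PP_u$ and $\EE_u$ refer to the experiment with $v_t=u$. Inside $\PP_u$ and $\EE_u$, the quantities $h_t$ and $w_t$ are also computed with $v_t=u$.

\begin{lemma}\label{lem:raise}
For $0<u\le u'$,
\begin{align}
\EE_u\bigl[w_t^2\,\ind\{u'h_t\le1\}\bigr]&\le6\,\EE_{u'}[w_t^2],\label{eq:raise1}\\
\PP_u(u'h_t>1)&\le3\,\EE_{u'}[u'h_t].\label{eq:raise2}
\end{align}
\end{lemma}

\begin{proof}
Fix $j$ and $y\in\mathcal Y_j$, which fixes $Q$ and $a^i$. Use primes for quantities computed with $v_t=u'$, and put $k=1+(u'-u)h_t$. We have $\Sigma'=\Sigma+(u'-u)(Qe_t)(Qe_t)^\top$. The Sherman--Morrison formula gives $H'=H-(u'-u)He_te_t^\top H/k$. Also $\det\Sigma'=k\det\Sigma$ and $(\Sigma')^{-1}\preceq\Sigma^{-1}$. Therefore
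\begin{equation}\label{eq:rankone}
h_t'=h_t/k,\qquad w_t'=w_t/k,\qquad p_{v'}(y)\ge k^{-1/2}p_v(y).
\end{equation}
If $u'h_t\le1$, then $k\le2$, so $w_t^2p_v(y)\le2^{5/2}(w'_t)^2p_{v'}(y)$. Integrating over complete sequences proves~\eqref{eq:raise1}.

For~\eqref{eq:raise2}, we stop just before the answer that could reveal a large variance. Let $h^{(j)}$ be the value of $h_t$ computed from the first $j$ queries with $v_t=u$, and let $h^{(0)}=0$. By~\eqref{eq:proj}, $uh^{(j)}=\sum_{l\le j}o_{l,t}^2$. So $h^{(j)}$ is nondecreasing in $j$ and depends only on the first $j-1$ answers. The set of answer sequences with $u'h^{(J)}>1$ is the disjoint union of the sets
\[
\mathcal E_j=\bigl\{J\ge j,\ \ u'h^{(j-1)}\le1<u'h^{(j)}\bigr\},\qquad j\ge1.
\]
Membership in $\mathcal E_j$ is decided by the first $j-1$ answers. Apply~\eqref{eq:rankone} on $\mathcal Y_{j-1}$, where $k=1+(u'-u)h^{(j-1)}\le2$ on $\mathcal E_j$. This gives $\PP_{u'}(\mathcal E_j)\ge2^{-1/2}\PP_u(\mathcal E_j)$. On $\bigcup_j\mathcal E_j$ the complete sequence satisfies
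\[
u'h_t'=\frac{u'h^{(J)}}{1+(u'-u)h^{(J)}}\ge\frac12.
\]
Hence $\EE_{u'}[u'h_t]\ge2^{-3/2}\PP_u(u'h_t>1)$, which proves~\eqref{eq:raise2}.
\end{proof}

\paragraph{Step 4: averaging over the variances.}
For $h\ge0$ define the deterministic functions
\[
G(h)=\EE\bigl[V\ind\{Vh\le1\}\bigr],\qquad S(h)=\PP(Vh>1).
\]
The value $G(0)$ may be infinite. However, $h_t=0$ implies $w^i_t=0$ because $H\succeq0$, and we use the convention $0\cdot\infty=0$.

Multiply~\eqref{eq:raise1} by $u'$ and integrate over $u'\ge u$ with respect to the law of $V$. Values $V<u$ contribute at most $u$ to $G$. Writing $v_{-t}$ for the fixed variances, we obtain
\[
\EE_u\bigl[w_t^2(G(h_t)+u)\bigr]\le2\,\EE_u[uw_t^2]+6\,\EE[v_tw_t^2\mid v_{-t}].
\]
Average over $u$ and $v_{-t}$, sum over $t$, and use~\eqref{eq:ident}:
\begin{equation}\label{eq:energy}
\sum_t\EE\bigl[(w^i_t)^2(G(h_t)+v_t)\bigr]\le8\,\EE F_i.
\end{equation}
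Apply the Cauchy--Schwarz inequality to $\EE F_i=\EE\sum_{t:h_t>0}a^i_tw^i_t$. By~\eqref{eq:energy},
\[
(\EE F_i)^2\le8\,\EE F_i\cdot\EE\sum_{t:h_t>0}\frac{a^i_t}{G(h_t)+v_t}.
\]
Since $\EE F_i<\infty$ and $\sum_ia^i_t\le1$, it follows that
\begin{equation}\label{eq:cs}
\sum_i\EE F_i\le8\,\EE\sum_{t:h_t>0}\frac1{G(h_t)+v_t}.
\end{equation}

Inequality~\eqref{eq:raise2} also holds for $u'<u$, because then $u'h_t\le uh_t\le1$ and its left side is zero. Integrating it over all $u'$ gives $\EE_u[S(h_t)]\le3\,\EE[v_th_t\mid v_{-t}]$. The right side does not depend on $u$. We may therefore integrate over $u$ with weight $1$ or with weight $1/u$. Summing over $t$ and using~\eqref{eq:ident}, we get
\begin{equation}\label{eq:budget}
\sum_t\EE[S(h_t)]\le3\,\EE J,\qquad \sum_t\EE\Bigl[\frac{S(h_t)}{v_t}\Bigr]\le3\,\EE[1/V]\,\EE J.
\end{equation}

\paragraph{Step 5: comparison with a block mean.}
Write $s=s(B)$. We claim that for all $h,u>0$,
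\begin{equation}\label{eq:block}
\frac1{G(h)+u}\le\frac4{Bs^2}+S(h)\Bigl(\frac{32}{s^2}+\frac4u\Bigr).
\end{equation}
If $S(h)>1/4$, the left side is at most $1/u\le4S(h)/u$. Otherwise let $b=\min\{B,\lfloor1/(4S(h))\rfloor\}\ge1$, with $b=B$ if $S(h)=0$. Then $bS(h)\le1/4$ and $1/b\le1/B+8S(h)$. The variable $\xi\ind\{Vh\le1\}$ is centered and has variance $G(h)>0$. A union bound and Chebyshev's inequality give
\[
\PP\bigl(|\bar\xi_b|>2\sqrt{G(h)/b}\bigr)\le bS(h)+\tfrac14\le\tfrac12.
\]
Hence $s^2\le m_b^2\le4G(h)/b$. So $1/G(h)\le4/(bs^2)$, and~\eqref{eq:block} follows.

Combining~\eqref{eq:cs}, \eqref{eq:budget} and~\eqref{eq:block}, and using $s\le m_1$, we find
\[
\sum_i\EE F_i\le\frac{32T}{Bs^2}+\Bigl(\frac{768}{s^2}+96\,\EE[1/V]\Bigr)\EE J\le\frac{32\,T/B+768\,\kappa\,\EE J}{s^2}.
\]
Together with~\eqref{eq:kl}, this proves~\eqref{eq:info}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

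We insert Theorem~\ref{thm:info} into the averaging argument of~\cite{auer}. Put
\[
d=\frac{s(B)}{60}\sqrt{\frac K{\kappa M}}\le\frac{m_1}{60}.
\]
At $\mu=0$ the theorem gives $\frac1K\sum_i\KL(P_0\|P_{de_i})\le1/9$. The count $n_i(T)\in[0,T]$ is a function of the seed and the answers. By the inequalities of Pinsker and Jensen,
\[
\frac1K\sum_i\EE_{de_i}[n_i(T)]\le\frac1K\sum_i\EE_0[n_i(T)]+T\sqrt{\frac1{18}}\le\frac T2+\frac T4.
\]
So for some $i$, the instance $\mu=de_i$ has regret $d\,(T-\EE_{de_i}[n_i(T)])\ge dT/4$. \qed

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

We use the Bretagnolle--Huber inequality~\cite[Theorem~14.2]{book}: for probability measures $P,P'$ and an event $\mathcal E$,
\begin{equation}\label{eq:bh}
P(\mathcal E)+P'(\mathcal E^c)\ge\tfrac12e^{-\KL(P\|P')}.
\end{equation}
Take $d=\frac{s(B)}{20}\sqrt{\ln(1/(4\delta))/(\kappa M)}$. Theorem~\ref{thm:info} gives $\KL(P_0\|P_d)\le\ln(1/(4\delta))$. Apply~\eqref{eq:bh} to $\mathcal E=\{x\ge d/2\}$. For some $\mu\in\{0,d\}$ we get $|x-\mu|\ge d/2$, and hence $f(x)\ge d^2/8$, with probability at least $\delta$. This is the lower bound.

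For the converse we need a standard concentration bound for a smoothed median.

\begin{lemma}\label{lem:smom}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ and symmetric with $\PP(|\zeta_l|\le\theta)\ge1/4$, where $\theta>0$. Let $\eta_1,\dots,\eta_n$ be independent standard Gaussians, independent of the $\zeta_l$. Any median $\hat\zeta$ of the numbers $\zeta_l+\theta\eta_l$ satisfies
\[
\PP\bigl(\hat\zeta^2>3200\,\theta^2y/n\bigr)\le2e^{-y}\qquad\text{for }0\le y\le n/3200.
\]
\end{lemma}

\begin{proof}
Let $u=\sqrt{3200y/n}\le1$. If $|\zeta_l|\le\theta$, then $|\zeta_l+\theta\eta_l|\le u\theta$ whenever $\eta_l$ lies in a certain interval of length $2u$ inside $[-2,2]$. The Gaussian density exceeds $1/20$ there. So $\PP(|\zeta_l+\theta\eta_l|\le u\theta)\ge u/40$, and by symmetry each tail has probability at most $1/2-u/80$. A median exceeds $u\theta$ only if at least half of the numbers do. By Hoeffding's inequality this has probability at most $\exp(-2n(u/80)^2)=e^{-y}$. The lower tail is the same.
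\end{proof}

Choose $b\le B$ with $m_b=s(B)$. Since $b\le\min\{T,2T/M\}$, we can query $n=\min\{M,\lfloor T/b\rfloor\}\ge M/4$ disjoint block means of length $b$. Lemma~\ref{lem:smom} with $\theta=s(B)$ and $y=\ln(2/\delta)$ gives the upper bound. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

As everywhere in the paper, $T\ge K$, so $N\ge1$ and $\Lambda\ge1$.

\paragraph{Queries and nonlinear steps.}
Since $M\ge K$, we have $B'<4B\le8N$. Each arm has at most $\log_2B'\le3\Lambda$ stages with $b_j<B'$, and each of them uses $L$ queries. Every other query follows $B'\ge2T/M$ new pulls. So the number of queries is at most $3K\Lambda L+M/2\le M$.

The medians and clips cost $O(M)$ comparisons in total, by linear-time selection. An arm with $k$ completed stages has at least $2^k-1$ pulls. By concavity, at most $K\log_2(1+N)$ stages are completed in all. Keeping the indices in a heap therefore costs $O(K\Lambda\ln K)$ comparisons.

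\paragraph{Error of one stage.}
Draw in advance an infinite sequence of rewards, lengths and smoothing variables for each arm. This defines $x_{i,j}$ for all $j\ge0$, whether or not the stage is reached. Put
\[
W=\frac{N_j(x_{i,j}-\mu_i)^2}{12800\,\tau^2},\qquad y_j=\frac{L_j}{3200}\ge4\Lambda.
\]
Since $b_j<4B$, we have $\tau/\sqrt{\min\{b_j,B\}}\le\theta_j$. So Lemma~\ref{lem:smom} applies with $n=L_j$ and $\theta=\theta_j$. Clipping to $[-\tau,\tau]$ does not increase the error, and $\theta_j^2/L_j=4\tau^2/N_j$. Thus $\PP(W>y)\le2e^{-y}$ for $0\le y\le y_j$.

Also $|x_{i,j}-\mu_i|\le2\tau$, which gives $W\le N_j/3200=b_jy_j\le8Ny_j$. Since $N^2e^{-y_j/2}\le1$,
\[
\EE W^2\le\int_0^{y_j}4ye^{-y}\,dy+128N^2y_j^2e^{-y_j}\le C.
\]
Hence $\EE(x_{i,j}-\mu_i)^4\le C\tau^4/N_j^2$.

Let $\omega_{i,j}=(|x_{i,j}-\mu_i|-r_j)_+$ and $\rho_j=N_j/N$. From $\omega_{i,j}\le(x_{i,j}-\mu_i)^4/r_j^3$ we get $\EE\omega_{i,j}\le C\varepsilon\min\{\rho_j^{1/4},\rho_j^{-2}\}$. The numbers $\rho_j$ double with $j$, so summing geometric series gives
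\begin{equation}\label{eq:sums}
\sum_{j\ge0}(1+\rho_j)\,\EE\omega_{i,j}\le C\varepsilon,\qquad \sum_{j:\rho_j\le1}\rho_jr_j=\varepsilon\sum_{j:\rho_j\le1}\rho_j^{1/4}\le7\varepsilon.
\end{equation}

\paragraph{Regret.}
The algorithm first runs stage $0$ of every arm, at a cost of at most $2\tau KL$. Let $i^*$ be a best arm and $\Omega=\sum_j\omega_{i^*,j}$. The index of $i^*$ never falls below $\mu_{i^*}-\Omega$. If arm $i$ is selected for stage $j+1$, its index is the largest one and is at most $\mu_i+2r_j+\omega_{i,j}$. Hence
\[
\Delta_i\le\Omega+2\varepsilon+2r_j\ind\{\rho_j\le1\}+\omega_{i,j}.
\]
Stage $j+1$ has at most $2N\rho_j$ pulls, and there are $T$ pulls in all. Therefore
\[
\sum_t\Delta_{A_t}\le2\tau KL+T(\Omega+2\varepsilon)+2N\sum_{i}\sum_j\rho_j\bigl(2r_j\ind\{\rho_j\le1\}+\omega_{i,j}\bigr).
\]
By~\eqref{eq:sums}, $R_T\le2\tau KL+CT\varepsilon$. Finally, $L\le C\sqrt N$ and $T\varepsilon=\tau K\sqrt N=\tau\sqrt{KT}$. \qed

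\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\paragraph{Part (a).}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, choose $b^*\le B$ with $m_{b^*}=s(B)$. Put $\tau_0=s(B)\sqrt{2B}$ and $\ell_b=\min\{b,b^*\}$. We check that the noise is $(B,\tau_0)$-blockable. For $b\ge b^*$ this is immediate, because $\tau_0/\sqrt b\ge m_{b^*}$.

Let $b<b^*$, and let $\bar V_b$ be the mean of the first $b$ terms of an i.i.d.\ sequence of copies of $V$. Then $\sqrt b\,\bar\xi_b$ has the law of $\bar V_b^{1/2}Z$. Exchangeability gives $\EE[\bar V_b\mid\bar V_{b^*},Z]=\bar V_{b^*}$. By Markov's inequality, $\bar V_b\le2\bar V_{b^*}$ with conditional probability at least $1/2$. The event $\bar V_{b^*}^{1/2}|Z|\le s(B)\sqrt{b^*}$ has probability $1/2$. Hence $\PP(\bar V_b^{1/2}|Z|\le\tau_0)\ge1/4$, as required.

The case $b=1$ gives
\[
\tfrac14\le\PP(|\xi|\le\tau_0)\le\tau_0\,\EE[V^{-1/2}]\le\tau_0\sqrt\kappa/m_1.
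\]
So $\tau=4\sqrt\kappa\,\tau_0$ is at least $\max\{m_1,\tau_0\}$. Apply Theorem~\ref{thm:upper} with this $\tau$, and use $B\le2T/M$.

\paragraph{Part (b), lower bound.}
For every $\alpha$ we use noise that has Cauchy-like tails up to $B$ times its scale. Let $U$ be uniform on $(0,1)$ and put $\sqrt V=\lambda\min\{1/U,B\}$. Since $\EE|Z|^\alpha\le1$,
\[
\frac{\EE|\xi|^\alpha}{\lambda^\alpha}\le B^{\alpha-1}+\int_{1/B}^1u^{-\alpha}\,du\le
\begin{cases}1/(1-\alpha),&\alpha<1,\\ \ln(eB),&\alpha=1,\\ \frac{\alpha}{\alpha-1}B^{\alpha-1},&\alpha>1.\end{cases}
\]
So the moment condition holds with $\lambda=c'_\alpha\sigma s_\alpha(B)$ for some $c'_\alpha\in(0,1]$ depending only on $\alpha$.

We have $\EE[1/V]\le\lambda^{-2}$ and $\PP(|\xi|>2\lambda)\le\PP(U<|Z|/2)<1/2$. Hence $m_1\le2\lambda\le2\sigma$ and $\kappa\le5$.

Now let $b\le B$. Each sample has $\sqrt V\ge\lambda b/2$ with probability $\min\{1,2/b\}$. So a block of length $b$ contains such a sample with probability at least $1-e^{-2}$. In that case $\bar\xi_b$ has conditional standard deviation at least $\lambda/2$. Therefore
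\[
\PP(|\bar\xi_b|>\lambda/4)\ge(1-e^{-2})\,\PP(|Z|>1/2)>0.86\cdot0.61>1/2,
\]
and $s(B)\ge\lambda/4$. Theorem~\ref{thm:lower} gives the lower bound, with centers in $[0,\sigma]$.

\paragraph{Part (b), upper bound.}
By Theorem~\ref{thm:upper}, it suffices to show that the noise is $(B,\tau)$-blockable for some $\tau$ with $\sigma\le\tau\le C_\alpha\sigma s_\alpha(B)\sqrt B$. Discard the samples larger than $bu$ in absolute value. By symmetry the truncated samples are centered, so a union bound and Chebyshev's inequality give
\begin{equation}\label{eq:trunc}
\PP(|\bar\xi_b|>u)\le\EE\min\Bigl\{b,\frac{\xi^2}{bu^2}\Bigr\}\qquad\text{for all }u>0.
\end{equation}

If $\alpha<1$, take $\ell_b=1$. Markov's inequality gives $\PP(|\xi|>2^{1/\alpha}\sigma)\le1/2$. So $\tau=2^{1/\alpha}\sigma\sqrt B$ works.

If $1<\alpha\le2$, take $\ell_b=b$. The right side of~\eqref{eq:trunc} is at most $b^{1-\alpha}(\sigma/u)^\alpha$, which is at most $1/2$ for $u=2\sigma b^{1/\alpha-1}$. So $\tau=2\sigma B^{1/\alpha-1/2}$ works.

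If $\alpha=1$, take $\ell_b=2^k$ with $k$ uniform on $\{0,\dots,\lfloor\log_2b\rfloor\}$. This set has at least $\frac12\ln(eb)$ elements. For every $x\ge0$ we have $\sum_{k\ge0}\min\{2^k,x^22^{-k}\}\le4x$. Averaging~\eqref{eq:trunc} over $k$ gives
\[
\PP(|\bar\xi_{\ell_b}|>u)\le\frac{8\sigma}{u\ln(eb)},
\]
which equals $1/2$ for $u=16\sigma/\ln(eb)$. Since $\ln(eB)/\ln(eb)\le1+\ln(B/b)\le2\sqrt{B/b}$, the choice $\tau=32\sigma\sqrt B/\ln(eB)$ works.

In all three cases $\tau\ge\sigma$. \qed

\section{Proofs of Corollaries~\ref{cor:cauchy} and~\ref{cor:variance}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:cauchy}]
We use the usual change of measure for consistent policies~\cite[Chapter~16]{book}. Fix $\gamma>0$ and put $d_i=\Delta_i+\gamma$. For a suboptimal arm $i$, let $\mu'=\mu+d_ie_i$ and $\mathcal E=\{n_i(T)>T/2\}$. For every $a>0$,
\[
P_\mu(\mathcal E)+P_{\mu'}(\mathcal E^c)\le\frac{2R_T(\mu)}{T\Delta_i}+\frac{2R_T(\mu')}{T\gamma}=o(T^{a-1}).
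\]
By~\eqref{eq:bh}, $\KL(P_\mu\|P_{\mu'})\ge(1-o(1))\ln T$. In~\eqref{eq:info} we have $s\equiv1$ and $\kappa=2$, and $B$ is arbitrary. Letting $B\to\infty$ turns its right side into $768\,\EE_\mu[J]$. Now let $T\to\infty$ and then $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
The bounds in Theorem~\ref{thm:minimax}(a) are of order $s(B)\sqrt B\cdot\sqrt{KT}$. If $\EE V=\EE\xi^2<\infty$, Chebyshev's inequality gives $s(B)\sqrt B\le m_B\sqrt B\le\sqrt{2\,\EE V}$. So $M=\lceil C_0K\ln^2(eT/K)\rceil$ suffices for large $T$.

If $\EE V=\infty$, then $\bar V_b\to\infty$ almost surely, and so $m_b\sqrt b\to\infty$. For every $b_0$,
\[
s(B)\sqrt B\ge\min\Bigl\{\sqrt B\min_{b\le b_0}m_b,\ \inf_{b>b_0}m_b\sqrt b\Bigr\}.
\]
Hence $s(B)\sqrt B\to\infty$ as $B\to\infty$. Apply Theorem~\ref{thm:lower} with the budget $\max\{M,K\}$. Regret $O(\sqrt T)$ forces $B$ to stay bounded, which means $M=\Omega(T)$.
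\end{proof}

\end{document}
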